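\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}

\title{\LARGE\bfseries Gaussian Flows: An Approximation Scheme for Temporal Logic Trajectory Optimization of Nonexpansive Linear Systems in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sound smoothing of Signal Temporal Logic (STL) robustness ensures that every trajectory a solver accepts satisfies the specification. It does not ensure that the solver finds one. We give a randomized solver with both guarantees for linear time-varying systems whose matrices have spectral norm at most one. Neither a stability margin nor controllability is needed. The predicates may be nonconvex, but must be 1-Lipschitz in the maximum norm of $p$ normalized linear outputs. The formula $\phi$ may be nested to any depth, provided that each nested window covers at least a fraction $1/\kappa$ of the offsets up to its end. If a trajectory whose states and inputs stay in a Euclidean ball of radius $R$ has robustness $c+\varepsilon$, then with probability at least $1/2$ the solver returns controls with robustness at least $c$ and no greater effort. With $n$ states, $m$ inputs and $T$ samples, it uses $(n+m)^{O(1)}(pT)^{O(R^2/\varepsilon^2)}T^{O(\kappa|\phi|)}$ operations on real numbers. For fixed $R/\varepsilon$, $\kappa$ and formula size, this is polynomial in both the dimension and the horizon. The order $R^2/\varepsilon^2$ of the exponent is optimal, unconditionally for black-box predicates and under the randomized exponential time hypothesis for affine ones. Dropping the assumption on the dynamics, the predicates or the windows makes the problem NP-hard at constant $R/\varepsilon$. The scheme extends to Lipschitz nonlinear feedback with a bounded incremental gain. Its constants are large, so it is a complexity result and not a practical planner.
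\end{abstract}

\section{Introduction}
A trajectory optimizer with a signal temporal logic (STL) constraint~\cite{maler,donze} can fail in two ways. It can return a trajectory that violates the specification, and it can return nothing although a good trajectory exists. Damera, Matheu, Baras and Belta~\cite{damera} exclude the first failure with a sparsemax smoothing, which lies below the robustness by at most a budget that does not grow with the horizon. Against the second failure they prove that each smoothed operator keeps gradient weight on violating samples that a gap separates from the rest. They point out that it is a matter of the dynamics whether this weight removes the violation. The smoothed problem is still nonconvex, and its solver is local. We ask whether a fixed budget can also buy a global guarantee.

Consider a flexible arm that must keep its tip out of a zone until it has picked a part, and must then revisit two stations regularly. Its linear model has hundreds of vibration modes and a few actuators. The unforced motion does not increase the energy, so the state matrix has norm at most one in the energy norm. But an undamped mode remembers an early input forever, and some modes are barely controllable. The task has thousands of samples and a discrete choice at many of them. In the solver's favor, a good motion never holds much energy and meets the specification with some margin.

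The standard complete methods do not exploit these two facts. The worst-case bounds for mixed-integer programming~\cite{raman,kurtz} are exponential in the number of binary variables, which for such a task grows with the horizon. Abstractions on a grid~\cite{tabuada,liu} are exponential in the dimension. Without damping their rounding errors also add up from step to step.

We smooth the trajectory instead of the formula. Each state is replaced by a Gaussian density centred at it, and the search for a trajectory becomes a convex flow problem over densities. The Gaussian is carried along by the dynamics, so its error does not accumulate, and its width can be $\varepsilon$ divided only by the square root of a logarithm of the horizon. Densities this wide have polynomially bounded norm and are products over the coordinates. A subgradient method therefore needs polynomially many steps, and its iterates can be compressed to polynomial size. To our knowledge, no earlier method is complete at a cost polynomial in dimension and horizon for systems that need neither forget their state nor be controllable. We make three contributions.

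\noindent\textbf{1)~A convex relaxation whose rounding error does not accumulate.} For nonexpansive linear dynamics, every nearly conserved flow can be rounded to an exact trajectory (Proposition~\ref{prop:round}). If a trajectory of bounded radius has a margin, a first-order method finds such a flow (Propositions~\ref{prop:compress} and~\ref{prop:descent}).

\noindent\textbf{2)~Global optimization at a fixed budget.} Under assumptions (A1)--(A3) below on the dynamics, predicates and windows, the solver attains robustness $c$ with at most the least effort of any trajectory of radius $R$ and robustness $c+\varepsilon$. Its cost is polynomial for fixed $R/\varepsilon$, window ratio and formula size (Theorem~\ref{thm:main}). Corollary~\ref{cor:nonlinear} covers nonlinear feedback with a bounded incremental gain.

\noindent\textbf{3)~Hard instances.} The order $R^2/\varepsilon^2$ of the exponent cannot be improved for black-box predicates, nor for affine ones under the randomized exponential time hypothesis (Theorem~\ref{thm:exponent}). Without any one of (A1)--(A3) the problem is NP-hard (Theorem~\ref{thm:hard}).

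\section{Related Work}
Smooth robustness measures~\cite{pant,gilpin,mehdipour,damera} turn STL synthesis into a nonlinear program, and sparse derivatives make its iterations cheap~\cite{damera2}. Their error bounds add one term per node along a path of the formula~\cite{welikala,damera}. These bounds concern the value of the robustness and not the point at which the solver stops. Completeness up to a margin is established for grid abstractions in~\cite{liu}. Graphs of convex sets give STL relaxations that are solvable in time polynomial in the dimension~\cite{chen}. That bound concerns the relaxation, whereas ours includes the recovery of a satisfying trajectory.

Our flow problem is a linear program over occupation measures, as in optimal control~\cite{lasserre} and hybrid control~\cite{zhao}, where moment relaxations converge as their degree grows. Tensor trains~\cite{oseledets} have been used in dynamic programming at a cost that depends on the rank of the value function~\cite{gorodetsky}. We assume no rank bound.

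Several ingredients are borrowed. The device of adding a fictitious Gaussian to a walk, controlling the law of the sum, and subtracting the Gaussian at the end comes from discrepancy theory~\cite{lss}. Our compression adapts to Gaussian space the sweep of~\cite{cramer}, which Bakshi et al.~\cite[Theorem~1.5]{bakshi} showed to be an improper agnostic learner of product states. The step analysis is that of stochastic approximation~\cite{nemirovski}, and the automaton rests on the idea of non-punctual windows~\cite{alur}. What is new is the Gaussian relaxation with its rounding, the use of the sweep as an approximate projection inside a convex method, and the resulting complexity bounds.

\section{Problem Formulation}
\subsection{Specifications and exact robustness}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. The system is
\begin{equation}
x_{t+1}=A_tx_t+B_tu_t,\qquad t=0,\ldots,T-1,
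\label{eq:system}
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, $T\ge2$ and $x_0$ given. The sequence $U=(u_0,\ldots,u_{T-1})$ must lie in a box $\mathcal U$ that contains $0$. The samples of its trajectory are $z_t=(x_t,u_t)$. Formulas are generated by
\[
\phi::=\mu\mid\neg\mu\mid\phi\wedge\psi\mid\phi\vee\psi\mid\mathbf G_I\phi\mid\mathbf F_I\phi\mid\phi\,\mathbf U_I\psi,
\]
where $I=[a,b]$ is an interval of integers with $0\le a\le b$. The literals $\mu$ and $\neg\mu$ have the values $g_{\mu,t}(z_t)$ and $-g_{\mu,t}(z_t)$ at sample $t$. The robustness $\rho^\phi_t$ takes a minimum at $\wedge$ and over $t+I$ at $\mathbf G_I$, and a maximum at $\vee$ and over $t+I$ at $\mathbf F_I$. As in~\cite{damera},
\[
\rho^{\phi\mathbf U_I\psi}_t=\max_{j\in I}\min\bigl\{\rho^\psi_{t+j},\rho^\phi_t,\ldots,\rho^\phi_{t+j}\bigr\}.
\]
We write $\rho(U)=\rho^\phi_0$ and assume that it reads only samples below $T$. The size $|\phi|$ counts operators and literals, regardless of the window lengths.

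\subsection{Constrained trajectory optimization}
Given a level $c$, the task is
\begin{equation}
\min_{U\in\mathcal U}E(U)\quad\text{subject to}\quad\rho(U)\ge c.
\label{eq:problem}
\end{equation}
The effort is $E(U)=\sum_{t}\sum_{j}u_{t,j}^2$, where $j$ ranges over all inputs or over a given subset. We assume the following.
\begin{enumerate}
\item[(A1)] $\|A_t\|\le1$ and $\|B_t\|\le1$ for all $t$.
\item[(A2)] There are matrices $C_t$ with $p$ rows, each of norm at most one, such that all predicates satisfy
\[
|g_{\mu,t}(z)-g_{\mu,t}(z')|\le\|C_t(z-z')\|_\infty .
\]
\item[(A3)] For some $\kappa\ge1$, every window $[a,b]$ in the scope of another temporal operator has $b+1\le\kappa(b-a+1)$.
\end{enumerate}
The bound on $B_t$ only fixes the unit of the input. Assumption (A2) holds for affine predicates with unit normals. It is preserved by minima and maxima, so a propositional subformula may be treated as one predicate. It also holds for the signed distance of a planar position from an arbitrary obstacle, divided by $\sqrt2$. In (A3), windows that start at $0$ need only $\kappa=1$, and outermost windows are unrestricted.

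\subsection{Two requirements on the solver}
\begin{definition}
\label{def:complete}
Let $0<\varepsilon\le R$. A \emph{reference} is a sequence $U^\star\in\mathcal U$ with $\rho(U^\star)\ge c+\varepsilon$ and $\|z_t^\star\|\le R$ for all $t$. A randomized solver is \emph{sound} if every sequence it returns is feasible for~\eqref{eq:problem}. It is \emph{complete with budget $\varepsilon$ at radius $R$} if, whenever a reference exists, it returns with probability at least $1/2$ a sequence whose effort is at most that of every reference.
\end{definition}
The solver knows $R$ and $\varepsilon$ but no reference. Only references are confined to the ball. Keeping the best of $k$ independent runs raises the probability to $1-2^{-k}$.

\begin{problem}
\label{prob:main}
Under (A1)--(A3), find a solver that
\begin{enumerate}
\item[(R1)] is sound and complete with budget $\varepsilon$ at radius $R$, and
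\item[(R2)] has a cost polynomial in $n$, $m$, $p$ and $T$ when $R/\varepsilon$, $\kappa$ and $|\phi|$ are fixed.
\end{enumerate}
\end{problem}
We count cost in exact real arithmetic. An arithmetic operation, a comparison, an elementary function, a Gaussian or uniform draw, and a predicate evaluation each cost one. A symmetric eigendecomposition has polynomial cost.

\section{Gaussian Flows}
\subsection{The relaxation and its rounding}
We first treat a path problem to which~\eqref{eq:problem} will be reduced. A directed multigraph has layers $V_0=\{v_0\},V_1,\ldots,V_H$ and $J$ edges, each from one layer to the next. Step $k$ has a matrix $\Phi_k\in\R^{d\times d}$ with $\|\Phi_k\|\le1$. Each edge $e$ has a translation $\tau_e\in\R^d$ and a \emph{guard}, a Borel set $\mathcal G_e\subseteq\R^d$ with a membership test. From a given $\xi_0$, a path $e_0,\ldots,e_{H-1}$ generates the states
\begin{equation}
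\xi_{k+1}=\Phi_k\xi_k+\tau_{e_k}.
\label{eq:path}
\end{equation}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. Densities, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions, and inner products all refer to $\gamma$. The law $\mathcal N(\xi,I)$ has the density
\begin{equation}
\ell_\xi(y)=e^{\xi^\top y-\|\xi\|^2/2},\qquad\|\ell_\xi\|_2=e^{\|\xi\|^2/2}.
\label{eq:density}
\end{equation}
For an edge $e$ of step $k$, consider the random map
\begin{equation}
y\mapsto\Phi_ky+\tau_e+S_k\zeta,\qquad S_k=(I-\Phi_k\Phi_k^\top)^{1/2},
\label{eq:kernel}
\end{equation}
with $\zeta\sim\gamma$. It sends a density $f$ to
\begin{equation}
(P_ef)(y)=\ell_{\tau_e}(y)\,\Ex_\zeta f\bigl(\Phi_k^\top(y-\tau_e)+S_k'\zeta\bigr),
\label{eq:push}
\end{equation}
where $S_k'=(I-\Phi_k^\top\Phi_k)^{1/2}$. Indeed, if $Y\sim\gamma$ is independent of $\zeta$, then $Y'=\Phi_kY+S_k\zeta$ has law $\gamma$, and $Y$ given $Y'$ has law $\mathcal N(\Phi_k^\top Y',I-\Phi_k^\top\Phi_k)$. The translation contributes the factor $\ell_{\tau_e}$. The operator $P_e$ is positive and preserves integrals, and~\eqref{eq:kernel} gives
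\begin{equation}
P_e\ell_\xi=\ell_{\Phi_k\xi+\tau_e}.
\label{eq:covariant}
\end{equation}

A \emph{flow} $f$ assigns a Borel function $f_e\in L^2(\gamma)$ to each edge. With $\bar f_e=\mathbf 1_{\mathcal G_e}f_e$, put
\[
\fout_v=\sum_{e\text{ from }v}\bar f_e,\qquad \fin_v=\sum_{e\text{ into }v}P_e\bar f_e,
\]
except that $\fin_{v_0}=\ell_{\xi_0}$. The \emph{defect} of $f$ is the convex function
\begin{equation}
D(f)=\sum_{v\notin V_H}\|\fin_v-\fout_v\|_1 .
\label{eq:defect}
\end{equation}

A nonnegative flow defines a random \emph{walk}. Draw independent $\omega_0,\zeta_0,\ldots,\zeta_{H-1}\sim\gamma$ and set $\omega_{k+1}=\Phi_k\omega_k+S_k\zeta_k$. At a vertex $v\in V_k$ with state $\xi_k$, let $y_k=\xi_k+\omega_k$. The walk stops if $\fout_v(y_k)=0$. Otherwise it takes the edge $e$ from $v$ with probability $\bar f_e(y_k)/\fout_v(y_k)$ and updates its state by~\eqref{eq:path}. The noise affects only the choice of edges, so the states obey the exact dynamics.

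\begin{prop}[Lifting and rounding]
\label{prop:round}
(a) For a path with states $\xi_k$, let $f^\star_{e_k}=\ell_{\xi_k}$, and let $f^\star_e=0$ off the path. Then, with $\omega\sim\gamma$,
\[
D(f^\star)\le2\sum_{k<H}\Pr[\xi_k+\omega\notin\mathcal G_{e_k}].
\]
(b) For a nonnegative flow $f$, the walk reaches $V_H$ with probability at least $1-2D(f)$. In that case $\xi_k+\omega_k\in\mathcal G_{e_k}$ for all $k<H$. The unconditional law of each $\omega_k$ is $\gamma$.
\end{prop}
\begin{proof}
(a) Let $\pi_k$ be the $k$th probability, so that $\|\ell_{\xi_k}-\bar f^\star_{e_k}\|_1=\pi_k$, and let $\pi_{-1}=0$. At the $k$th vertex of the path, $\fout$ is within $\pi_k$ of $\ell_{\xi_k}$. By~\eqref{eq:covariant}, $\fin$ is within $\pi_{k-1}$ of it. The other vertices contribute nothing.

(b) The law of $\omega_k$ follows by induction from $\Phi_k\Phi_k^\top+S_k^2=I$. An edge is taken only if $\bar f_e(y_k)>0$, which implies $y_k\in\mathcal G_e$. Moreover $y_{k+1}=\Phi_ky_k+\tau_e+S_k\zeta_k$, where $\zeta_k$ is independent of the past and of the choice of $e$.

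For $v\in V_k$, let $q_v$ be the density of $y_k$ on the event that the walk visits $v$. Write $q^k$, $\fin^k$ and $\fout^k$ for the families over $V_k$, normed by the sum of the $L^1$ norms. Then $q^{k+1}=\mathcal T_kq^k$, where
\[
(\mathcal T_kq)_w=\sum_{e:v\to w}P_e\bigl(q_v\bar f_e/\fout_v\bigr),\qquad 0/0=0.
\]
The linear map $\mathcal T_k$ does not increase the norm, and $\mathcal T_k\fout^k=\fin^{k+1}$. With $D_k=\|\fin^k-\fout^k\|_1$ we obtain
\begin{align*}
\|q^{k+1}-\fin^{k+1}\|_1&\le\|q^k-\fin^k\|_1+D_k,\\
\|\fin^{k+1}\|_1=\|\fout^k\|_1&\ge\|\fin^k\|_1-D_k.
\end{align*}
Since $q^0=\fin^0$ has norm one, $\|q^H\|_1\ge1-2\sum_kD_k$.
\end{proof}

At every step, the true state differs from a point of the guard by one standard Gaussian vector, however many steps came before. This uses the fact that $\Phi_k$ does not depend on the edge.

\subsection{Compression at a threshold}
The flow $f^\star$ has a short description, but the iterates of a convex method need not. We shorten each iterate without moving it appreciably farther from any candidate for $f^\star$. Fix a radius $r\ge1$ and let
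\[
\Lambda=e^{r^2/2},\qquad\mathcal L=\{0\}\cup\{\ell_\xi:\|\xi\|\le r\}.
\]
Every $\ell\in\mathcal L$ is a product of functions of one coordinate, and $\|\ell\|_2\le\Lambda$.

\begin{prop}[Compression]
\label{prop:compress}
Let $\lambda\in(0,1)$ and $M=4\Lambda^6/\lambda$. A randomized procedure evaluates a given Borel function $g\in L^2(\gamma)$ at finitely many points and returns a function $\mathcal Cg:\R^d\to[0,M]$ with
\begin{equation}
\Ex\|\mathcal Cg-\ell\|_2^2\le\|g-\ell\|_2^2+\lambda\quad\text{for all }\ell\in\mathcal L.
\label{eq:compress}
\end{equation}
The number of points, the remaining cost, and the cost of evaluating $\mathcal Cg$ without access to $g$ are bounded by a fixed polynomial in $d$, $\Lambda$ and $1/\lambda$.
\end{prop}
\begin{proof}
\emph{Clipping.} Clipping a value to $[0,M]$ increases its squared distance from $\ell(y)\ge0$ by at most $(\ell(y)-M)_+^2\le\ell(y)^3/M$. Since $\int\ell_\xi^3\,d\gamma=e^{3\|\xi\|^2}\le\Lambda^6$, clipping a function increases its squared distance from $\ell\in\mathcal L$ by at most $\lambda/4$. Let $f$ be $g$ clipped, and put $\theta=(\lambda/(44dM\Lambda))^2$.

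\emph{Degree.} Let $\mathcal P$ be the span of the orthonormal Hermite polynomials $h_0,\ldots,h_{q-1}$, where $q=\lceil\log_2(\Lambda^2/\theta)\rceil$. We have $e^{ay-a^2/2}=\sum_ja^jh_j(y)/\sqrt{j!}$. For $|a|\le r$, the fraction of its squared norm that is orthogonal to $\mathcal P$ is
\begin{equation}
e^{-a^2}\sum_{j\ge q}\frac{a^{2j}}{j!}\le2^{-q}e^{a^2}\le\theta.
\label{eq:tail}
\end{equation}

\emph{Sweep.} Starting from the constants $\mathcal V_0$, we construct spaces $\mathcal V_i$ of functions of the first $i$ coordinates. Let $(\chi_a)$ be the product orthonormal basis of $\mathcal W_i=\mathcal V_{i-1}\otimes\mathcal P$, and define
\[
\Sigma_{ab}=\Ex\bigl[f(Y,Z)f(Y',Z)\chi_a(Y)\chi_b(Y')\bigr],
\]
where $Y,Y'\in\R^i$ and $Z\in\R^{d-i}$ are independent standard Gaussians. As a quadratic form on $\mathcal W_i$,
\[
\Sigma(\chi)=\Ex_Z\langle f(\cdot,Z),\chi\rangle^2 .
\]
So $\Sigma$ is positive semidefinite, and Bessel's inequality bounds its trace by $M^2$. The variable that defines $\Sigma_{ab}$ has second moment at most $M^4$. Hence the symmetrized mean $\widehat\Sigma$ of $N$ fresh samples satisfies $\Ex\|\widehat\Sigma-\Sigma\|^2\le(\dim\mathcal W_i)^2M^4/N$.

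Let $\mathcal V_i$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalues above $2\theta$. If $\|\widehat\Sigma-\Sigma\|\le\theta$, then $\Sigma(\chi)\ge\theta\|\chi\|_2^2$ on $\mathcal V_i$, so $\dim\mathcal V_i\le M^2/\theta$. In that case we also have
\begin{equation}
\Sigma(\chi)\le3\theta\|\chi\|_2^2\quad\text{for }\chi\in\mathcal W_i,\ \chi\perp\mathcal V_i.
\label{eq:discard}
\end{equation}
If the dimension bound ever fails, we return $0$.

Let $\Pi_i$ and $\Pi_i'$ be the orthogonal projections onto $\mathcal V_i$ and $\mathcal W_i$, acting on the first $i$ coordinates. After step $d$, estimate the coefficients of $\Pi_df$ in the orthonormal basis of $\mathcal V_d$ from $N$ fresh samples. The resulting function $\widehat f$ has $\Ex\|\widehat f-\Pi_df\|_2^2\le M^4/(\theta N)$. Return $\widehat f$ clipped to $[0,M]$.

Call the run \emph{accurate} if $\|\widehat\Sigma-\Sigma\|\le\theta$ at all $d$ steps and $\|\widehat f-\Pi_df\|_2^2\le\theta$. By Markov's inequality, a polynomial $N$ makes the run accurate except with probability $\lambda/(16M^2)$. The values of the basis of $\mathcal V_i$ at a point follow from those of $\mathcal V_{i-1}$ and $\mathcal P$ through one stored matrix. All costs are therefore polynomial.

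\emph{Error.} Consider an accurate run and $\ell\in\mathcal L$. Since $\Pi_0=I$,
\[
\langle f-\Pi_df,\ell\rangle=\sum_{i=1}^d\bigl\langle f,(\Pi_{i-1}-\Pi_i')\ell+(\Pi_i'-\Pi_i)\ell\bigr\rangle .
\]
Because $\ell$ is a product,~\eqref{eq:tail} gives $\|(\Pi_{i-1}-\Pi_i')\ell\|_2\le\Lambda\sqrt\theta$. For the same reason, $(\Pi_i'-\Pi_i)\ell=\chi\otimes\ell'$, where $\ell'$ is the product of the last $d-i$ factors, $\chi$ is as in~\eqref{eq:discard}, and $\|\chi\|_2\|\ell'\|_2\le\Lambda$. The Cauchy--Schwarz inequality in $Z$ gives
\[
|\langle f,\chi\otimes\ell'\rangle|\le\Sigma(\chi)^{1/2}\|\ell'\|_2\le\Lambda\sqrt{3\theta}.
\]
Thus $|\langle f-\Pi_df,\ell\rangle|\le3dM\Lambda\sqrt\theta$. Orthogonality now yields
\begin{align*}
\|\Pi_df-\ell\|_2^2&=\|f-\ell\|_2^2-\|f-\Pi_df\|_2^2\\
&\qquad+2\langle f-\Pi_df,\ell\rangle\\
&\le\|f-\ell\|_2^2+6dM\Lambda\sqrt\theta .
\end{align*}
Replacing $\Pi_df$ by $\widehat f$ adds at most $2(M+\Lambda)\sqrt\theta+\theta\le5M\Lambda\sqrt\theta$. These two increases total at most $\lambda/4$, and the two clippings add at most $\lambda/2$. An inaccurate run ends at squared distance at most $(M+\Lambda)^2\le4M^2$, so such runs contribute at most $\lambda/4$ to the expectation.
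\end{proof}

Like sparsemax, the sweep discards everything below a threshold. What it keeps is limited by a trace, and so the number of retained directions does not multiply from one coordinate to the next.

\subsection{Minimizing the defect}
\begin{prop}[Global descent]
\label{prop:descent}
Let $\beta\in(0,1)$. A randomized method returns a nonnegative flow $f$ such that
\[
\Ex D(f)\le D(f^\star)+\beta
\]
for the flow $f^\star$ of every path whose states have norm at most $r$. Its cost, its number of membership tests, and the cost of evaluating $f$ are bounded by a fixed polynomial in $d$, $H$, $J$, $\Lambda$ and $1/\beta$.
\end{prop}
\begin{proof}
Put $\alpha=\beta/(8J)$ and $\lambda=\alpha\beta/(2J)$, take $M$ from Proposition~\ref{prop:compress}, and let
\[
N=\lceil(8JM/\beta)^2\rceil,\qquad K=\lceil2H\Lambda^2/(\alpha\beta)\rceil .
\]
Start from $f^0=0$. Given an iterate $f$ with values in $[0,M]$, compute the next one, $f^+$, as follows.
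\begin{enumerate}
\item Replace the expectation in~\eqref{eq:push} by a mean over $N$ fresh draws, which are then held fixed. This gives functions $\widehat\fin_v$. Set $s_v=\operatorname{sign}(\widehat\fin_v-\fout_v)$ for $v\notin V_H$, and $s_v=0$ on $V_H$.
\item Draw one fresh $\zeta\sim\gamma$. For each edge $e:v\to w$ of step $k$, set
\[
\widehat h_e(y)=\mathbf 1_{\mathcal G_e}(y)\bigl[s_w(\Phi_ky+\tau_e+S_k\zeta)-s_v(y)\bigr].
\]
\item Set $f^+_e=\mathcal C(f_e-\alpha\widehat h_e)$ for every $e$.
\end{enumerate}
One evaluation of $\widehat h_e$ takes $O(JN)$ evaluations of the current $f$ and as many membership tests. No earlier iterate is needed, so the cost is polynomial.

Fix the signs $s_v$. Replacing each term of~\eqref{eq:defect} by $\int s_v(\fin_v-\fout_v)\,d\gamma$ gives an affine function $D_s\le D$ on flows. Since $P_e$ transports densities by~\eqref{eq:kernel}, the gradient of $D_s$ is $h=\Ex_\zeta\widehat h$. At the current iterate,
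\[
D_s(f)\ge D(f)-2\sum_{v\notin V_H}\|\widehat\fin_v-\fin_v\|_1 .
\]
The sampling error of $P_e\bar f_e$ at $y$ has expected absolute value at most $\ell_{\tau_e}(y)M/\sqrt N$, and $\ell_{\tau_e}$ has integral one. So the subtracted term has expectation at most $2JM/\sqrt N\le\beta/4$. Conditionally on $f$, it follows that
\begin{align*}
\Ex\langle\widehat h,f-f^\star\rangle&=\Ex[D_s(f)-D_s(f^\star)]\\
&\ge D(f)-D(f^\star)-\beta/4,
\end{align*}
where inner products and squared norms of flows are summed over the edges. Each $f^\star_e$ lies in $\mathcal L$, and $|\widehat h_e|\le2$. By~\eqref{eq:compress},
\begin{align*}
\Ex\|f^+-f^\star\|_2^2\le{}&\|f-f^\star\|_2^2+4J\alpha^2+J\lambda\\
&-2\alpha\bigl(D(f)-D(f^\star)-\beta/4\bigr).
\end{align*}
Sum over $K$ iterations and use $\|f^\star\|_2^2\le H\Lambda^2$. An iterate drawn uniformly from $f^0,\ldots,f^{K-1}$ then satisfies
\[
\Ex D(f)-D(f^\star)\le\frac\beta4+2J\alpha+\frac{J\lambda}{2\alpha}+\frac{H\Lambda^2}{2\alpha K}\le\beta .\qedhere
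\]
\end{proof}

\subsection{A sound and complete solver}
A \emph{letter} is a set of literals of $\phi$. We evaluate $\phi$ on a word of $T$ letters by declaring a literal true at $t$ when the $t$th letter contains it. The formula is monotone in its literals. Therefore $\rho(U)\ge c$ holds if and only if there is a satisfying word in which, for each $t$, every literal of the $t$th letter has value at least $c$ at sample $t$. The next lemma is a discrete form of a known construction~\cite{alur}.

\begin{lemma}[Automaton]
\label{lem:automaton}
Under (A3), one can construct at cost $T^{O(\kappa|\phi|)}$ sets $\mathcal Q_0,\ldots,\mathcal Q_T$ and transitions from $\mathcal Q_t$ to $\mathcal Q_{t+1}$, labelled by letters, whose paths from $\mathcal Q_0$ to $\mathcal Q_T$ spell exactly the satisfying words.
\end{lemma}
\begin{proof}
Extend the word by empty letters, so that every subformula is false from sample $T$ on. With $\mathbf U$ the unbounded until,
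\[
\psi_1\mathbf U_{[a,b]}\psi_2\equiv\mathbf F_{[a,b]}\psi_2\wedge\mathbf G_{[0,a]}(\psi_1\mathbf U\psi_2).
\]
A witness of the left side serves for all terms on the right. Conversely, the earlier of a witness of $\mathbf F_{[a,b]}$ and a witness of $\mathbf U$ at offset $a$ serves for the left side.

Now read the word backward. The value of $\psi_1\mathbf U\psi_2$ at $t$ follows from those of $\psi_1,\psi_2$ at $t$ and its own value at $t+1$, so it needs one bit of memory. For $\mathbf F_{[a,b]}\psi$, store
\[
Z_t=[0,t]\cap\bigcup_{t'\ge t:\ \psi\text{ true at }t'}[t'-b,t'-a].
\]
The formula holds at $t$ exactly when $t\in Z_t$. The set $Z_t$ is determined by $Z_{t+1}$ and the value of $\psi$ at $t$. For $\mathbf G_{[a,b]}\psi$, exchange true and false.

The set $Z_t$ lies in $[t-b,t]$. Each of its maximal intervals that contains neither $0$ nor $t$ has at least $b-a+1$ elements. For a nested window there are thus at most $\kappa+2$ intervals, and $T^{O(\kappa)}$ possible sets. For an outermost window it suffices to store whether $0\in Z_t$. At $t=0$ one more bit records the value of $\phi$. Let $\mathcal Q_t$ be the set of memories reachable at $t$, keep in $\mathcal Q_0$ those for which $\phi$ is true, and reverse the updates.
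\end{proof}

\begin{thm}[Approximation scheme]
\label{thm:main}
Under (A1)--(A3), for every $c$ and $0<\varepsilon\le R$, problem~\eqref{eq:problem} has a solver that is sound and complete with budget $\varepsilon$ at radius $R$, at cost
\begin{equation}
(n+m)^{O(1)}\,(pT)^{O(R^2/\varepsilon^2)}\,T^{O(\kappa|\phi|)}.
\label{eq:cost}
\end{equation}
The implied constants are absolute.
\end{thm}
\begin{proof}
Set $\beta=1/16$ and
\[
\eta=\frac{\varepsilon}{3T\sqrt m},\qquad\sigma^2=\frac{\varepsilon^2}{72\log(32pT)},\qquad r=\frac{3R}\sigma .
\]
\emph{The graph.} Let $W_t=(I-A_t^\top A_t)^{1/2}$ and $d=2n+m$. States have three blocks $(\xi^1,\xi^2,\xi^3)$, and $\xi_0=(x_0,0,0)/\sigma$. The linear map
\[
L_t\xi=\bigl(A_t^\top(\xi^1-B_t\xi^3)+W_t\xi^2,\ \xi^3\bigr)
\]
sends $(x_{t+1},W_tx_t,u_t)$ to $z_t$. Since $x\mapsto(A_tx,W_tx)$ is an isometry and $\|B_t\|\le1$, we have $\|L_t\|\le2$.

Fix an integer $\bar E\in[0,TR^2/\eta^2]$. A vertex other than $v_0$ carries an automaton state and an integer counter in $[0,\bar E]$. Sample $t$ takes $m+2$ steps, so $H=T(m+2)$. Unless stated otherwise, a step has $\Phi=I$, $\tau=0$ and guard $\R^d$, and it keeps the automaton state and the counter.
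\begin{enumerate}
\item The first step has $\Phi\xi=(A_t\xi^1,W_t\xi^1,0)$, which has norm one. For $t=0$ its edges lead from $v_0$ to all states of $\mathcal Q_0$ with counter $0$.
\item The next $m$ steps choose the inputs. Step $j$ has an edge for each integer $i$ such that $|i\eta|\le R$ and $\mathcal U$ allows $u_{t,j}=i\eta$. Its translation is $(i\eta/\sigma)(B_t\mathbf e_j,0,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. If input $j$ counts toward the effort, the edge adds $i^2$ to the counter, and it is omitted when the result exceeds $\bar E$.
\item The last step follows the transitions from $\mathcal Q_t$ to $\mathcal Q_{t+1}$. The guard of a transition is the set of $y$ such that every literal of its letter has value at least $c+\varepsilon/3$ at $\sigma L_ty$.
\end{enumerate}
A path specifies a satisfying word and a sequence $U\in\mathcal U$ with $E(U)\le\eta^2\bar E$. Its state at the last step of sample $t$ is $(x_{t+1},W_tx_t,u_t)/\sigma$, which $\sigma L_t$ maps to $z_t$.

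\emph{The solver.} For each $\bar E$, compute a flow by Proposition~\ref{prop:descent} and run its walk once. If the walk reaches $V_H$, evaluate the exact robustness of its controls. Among the sequences found with $\rho\ge c$, return one of least effort. This solver is sound.

The number of values of $\bar E$ and the number $J$ of edges are at most $(mTR/\varepsilon)^{O(1)}T^{O(\kappa|\phi|)}$. Moreover,
\[
\Lambda=e^{r^2/2}=(32pT)^{324R^2/\varepsilon^2}.
\]
Proposition~\ref{prop:descent} therefore gives the cost~\eqref{eq:cost}.

\emph{Completeness.} The references form a compact set, so one of them, $U^\star$, has least effort. Round its entries toward zero to multiples of $\eta$. The result $\widetilde U$ lies in $\mathcal U$, and $E(\widetilde U)\le E(U^\star)\le TR^2$. By (A1),
\[
\|\widetilde z_t-z_t^\star\|\le(t+1)\eta\sqrt m\le\varepsilon/3 .
\]
By (A2), $\rho(\widetilde U)\ge c+2\varepsilon/3$. For $\bar E=E(\widetilde U)/\eta^2$, the graph thus has a path with controls $\widetilde U$ whose literals all have value at least $c+2\varepsilon/3$. Its initial state has norm at most $r$. Each state produced during sample $t$ has norm at most
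\[
\bigl(\|\widetilde x_t\|+\sqrt2\|\widetilde u_t\|\bigr)/\sigma\le\sqrt3\,\|\widetilde z_t\|/\sigma\le r .
\]

The rows of $\sigma C_tL_t$ have norm at most $2\sigma$. For $\omega\sim\gamma$, the Gaussian tail bound gives
\begin{equation}
\Pr\bigl[\|\sigma C_tL_t\omega\|_\infty>\tfrac\varepsilon3\bigr]\le2p\,e^{-\varepsilon^2/(72\sigma^2)}=\frac\beta T .
\label{eq:noise}
\end{equation}
By (A2), adding $\omega$ to a state of this path violates the guard of sample $t$ only in the event~\eqref{eq:noise}. Proposition~\ref{prop:round}(a) gives $D(f^\star)\le2\beta$, and Proposition~\ref{prop:descent} gives $\Ex D(f)\le3\beta$. By Proposition~\ref{prop:round}(b), the walk reaches $V_H$ with probability at least $1-6\beta$.

Each $\omega_k$ of the walk has law $\gamma$. So, except with probability $\beta$, the event~\eqref{eq:noise} occurs at none of the $T$ guarded steps. With probability at least $1-7\beta>1/2$, the walk finishes and no such event occurs. Every literal of its word then has value at least $c+\varepsilon/3$ at the noisy sample, and at least $c$ at the true sample. Its controls have $\rho\ge c$ and effort at most $\eta^2\bar E\le E(U^\star)$.
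\end{proof}

Theorem~\ref{thm:main} solves Problem~\ref{prob:main}. The cost is exponential in $R^2/\sigma^2$, so it matters that the noise does not accumulate. If it grew like a random walk, $\sigma$ would have to be of order $\varepsilon/\sqrt T$, and $\Lambda$ would be exponential in the horizon.

\begin{remark}[Repair]
By linearity, the theorem also applies to the deviation from any trajectory with admissible controls, such as a violating initial guess. Then $R$ bounds the size of the correction, and $E$ is the effort of the correction.
\end{remark}

\subsection{Nonlinear feedback}
Systems with saturations and recurrent neural models can be written as
\begin{equation}
x_{t+1}=A_tx_t+B_t\begin{pmatrix}u_t\\w_t\end{pmatrix},\qquad w_t=\Psi_t(x_t,u_t)\in\R^{m'}.
\label{eq:lure}
\end{equation}
We say that~\eqref{eq:lure} has \emph{incremental gain} $\Gamma\ge1$ if, for every $U\in\mathcal U$ and $\Delta\ge0$, adding errors of maximum norm at most $\Delta$ to the outputs of all $\Psi_t$ changes each predicate value along the trajectory by at most $\Gamma\Delta$.

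\begin{corollary}[Nonlinear systems]
\label{cor:nonlinear}
Let~\eqref{eq:lure} satisfy (A1)--(A3) and have a known incremental gain $\Gamma$. Suppose that each component of $\Psi_t$ can be evaluated at unit cost and obeys the bound in (A2). Require $\|(x_t,u_t,w_t)\|\le R$ of a reference. Then there is a solver that is sound and complete with budget $\varepsilon$ at radius $R$, at cost
\[
(n+m+m')^{O(1)}\bigl((p+m')T\bigr)^{O(\Gamma^2R^2/\varepsilon^2)}T^{O(\kappa|\phi|)}.
\]
\end{corollary}
\begin{proof}
Treat $w_t\in[-R,R]^{m'}$ as a free input that does not count toward the effort. Put $c'=c+\varepsilon/2$ and $\varepsilon'=\varepsilon/(4\Gamma)$. Add the conjunct $\mathbf G_{[0,T-1]}\nu$, where
\[
g_{\nu,t}(x,u,w)=c'+\varepsilon'-\tfrac12\|w-\Psi_t(x,u)\|_\infty .
\]
Assumption (A2) holds once the $m'$ rows that select $w$ are appended to $C_t$. Apply Theorem~\ref{thm:main} with level $c'$ and budget $\varepsilon'$. Every reference of~\eqref{eq:lure} gives a reference of this linear problem with the same effort. A returned sequence gives $\phi$ robustness at least $c'$ and has $\|w_t-\Psi_t(x_t,u_t)\|_\infty\le2\varepsilon'$. Under the same controls,~\eqref{eq:lure} has robustness at least $c'-2\Gamma\varepsilon'=c$.
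\end{proof}

\section{Hard Instances}
All instances in this section have $c=0$ and $x_0=0$, and the arguments do not use the requirement on the effort. Statements about running time and NP-hardness refer to the usual bit model.

Two reductions use the \emph{scanning formula}
\begin{equation}
\mathbf G_{[1,T-N]}\bigl(\mu_1\vee\mathbf F_{[0,N-1]}\mu_2\bigr).
\label{eq:scan}
\end{equation}
The samples $1,\ldots,T-1$ form blocks of length $N$, one for each of a list of clauses. The value of $\mu_1$ is $-1$ at the first sample of a block and $1$ elsewhere. During a block, $\mu_2$ runs through the affine inequalities of its clause, and it equals $-1$ at unused samples. For $s\in[0,1]$, the robustness is at least $s$ exactly when each clause has an inequality that holds with slack $s$. Here $\kappa=1$ and $p=1$.

\subsection{The exponent}
The randomized exponential time hypothesis states that, for some $a>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{aN})$. In the multicolored clique problem, a graph has $N$ vertices divided into $k$ classes, and one asks for a clique with a vertex from each class. Under the hypothesis, no bounded-error algorithm decides it in time $F(k)N^{o(k)}$ for a computable $F$~\cite{chkx,cygan}.

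\begin{thm}[Optimal exponent]
\label{thm:exponent}
Let $\varepsilon=1/4$ and $R=\sqrt k$ for an integer $k\ge1$, so that $R^2/\varepsilon^2=16k$. Consider solvers that are sound and complete under (A1)--(A3).

(a) With black-box predicates and $p\ge k^2$, every such solver needs at least $p^{k/2}/2-1$ predicate evaluations in the worst case, even for $T=2$, $m=p$ and $|\phi|=1$.

(b) Under the randomized exponential time hypothesis, no such solver runs in time $F(k)((n+m)T)^{o(k)}$ for a computable $F$. This holds even for $A_t=I$, explicit affine predicates, and the formula~\eqref{eq:scan}.
\end{thm}
\begin{proof}
(a) Let $A_t=0$, $B_t=0$, $u_t\in[0,1]^p$ and $\phi=\mu$. For a set $S$ of $k$ coordinates with indicator vector $\mathbf 1_S$, take
\[
g_S(u)=\bigl(\tfrac12-\|u-\mathbf 1_S\|_\infty\bigr)_+-\tfrac14 .
\]
Then $(u_0,u_1)=(\mathbf 1_S,0)$ is a reference. The predicate equals $-1/4$ outside an open cube, and the cubes of different sets are disjoint. Let the solver make at most $q$ evaluations, fix its random draws, and answer every evaluation with $-1/4$. Its queries and its output meet at most $q+1$ cubes. If the cube of $S$ is not among them, the run on $g_S$ is the same and fails. Averaging over the draws and over $S$ gives $q+1\ge\frac12\binom pk\ge\frac12p^{k/2}$.

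(b) Given a graph, let $n=m=N$, $u_t\in[0,1]^N$, $A_t=I$, $B_0=I$, and $B_t=0$ for $t\ge1$. The state is a constant $x=u_0$ from sample $1$ on. For each class, one clause requires $x^v\ge3/4$ for some vertex $v$ of the class. For each pair of distinct nonadjacent vertices $v,w$, one clause requires $x^v\le1/4$ or $x^w\le1/4$. Thus $T=O(N^3)$. The indicator of a multicolored clique, followed by zero inputs, is a reference. Conversely, if $\rho\ge0$, the vertices with $x^v\ge3/4$ form a clique that meets every class. So the solver decides the clique problem.
\end{proof}

\subsection{The assumptions}
\begin{thm}[Necessity of the assumptions]
\label{thm:hard}
It is NP-hard to distinguish instances that have a reference from instances in which every $U\in\mathcal U$ has $\rho(U)<0$, with $R/\varepsilon\le20$ and formulas of bounded size, after any one of the following changes.

(a) In (A1), $\|A_t\|\le1+\delta$ is allowed, for any fixed rational $\delta>0$.

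(b) In (A2), predicates that are 1-Lipschitz in the Euclidean norm are allowed.

(c) In (A3), nested windows $[N,N]$ are allowed.
\end{thm}
\begin{proof}
(a) Take a 3-SAT instance on $N$ variables, and the least integer $j$ with $a=(1+\delta)^j\ge\sqrt N$. As above, load $u_0\in[-1,1]^N$ into the state and set $B_t=0$ afterward. For each clause in turn, multiply its three coordinates by $1+\delta$ for $j$ steps, and then divide them by $1+\delta$ for $j$ steps. Between the two phases, the value of $\mu$ is the largest of these coordinates, signed as in the clause, minus $1/2$. At all other samples it is $1$. Let $\phi=\mathbf G_{[0,T-1]}\mu$. A satisfying assignment, coded by entries $\pm1/a$, is a reference with $R=2$ and $\varepsilon=1/2$. If $\rho\ge0$, the signs of $u_0$ satisfy every clause.

(b) Given $n$ four-element subsets of $N$ variables, it is NP-hard to distinguish the case in which some assignment of signs gives every set the sum zero from the case in which every assignment fails on at least $n/13$ sets~\cite{guruswami}; see also~\cite[Theorem~3.1]{spielman}. Following its use in discrepancy theory~\cite{charikar}, let $B_t$, for $t<N$, be the incidence vector of variable $t$ divided by $\sqrt n$. Let $m=1$, $u_t\in[-1,1]$, $A_t=I$, $B_N=0$, $T=N+1$ and $\phi=\mathbf G_{[0,N]}\mu$. The value of $\mu$ is $|u_t|-3/4$ for $t<N$ and $1/4-\|x_N\|$ for $t=N$.

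An assignment with all sums zero has $\|x_t\|\le4$ and $x_N=0$, so it is a reference with $R=5$ and $\varepsilon=1/4$. In the other case, suppose that $\rho\ge0$. Then $3/4\le|u_t|\le1$ for $t<N$, and every set with unbalanced signs has a sum of magnitude at least $5/4$. Hence $\|x_N\|\ge5/(4\sqrt{13})>1/4$, a contradiction.

(c) Take a 3-SAT instance with $N$ variables and at least two clauses, each on distinct variables. Let $m=1$, $u_t\in[-1,1]$, $A_t=0$ and $B_t=0$, and let $\mu_\pm$ have the value $\pm u_t-1/2$. The formula
\[
\mathbf G_{[1,T-N-1]}\bigl((\mu_+\wedge\mathbf F_{[N,N]}\mu_+)\vee(\mu_-\wedge\mathbf F_{[N,N]}\mu_-)\bigr)
\]
forces all blocks to have the same signs. Conjoin it with~\eqref{eq:scan}, where $\mu_2$ equals $\mu_\pm$ at the $i$th sample of a block if variable $i$ occurs in that clause with sign $\pm$. A satisfying assignment, repeated in each block, is a reference with $R=1$ and $\varepsilon=1/2$. If $\rho\ge0$, the common signs satisfy every clause.
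\end{proof}

\section{Conclusion}
Under (A1)--(A3) and for formulas of fixed size and window ratio, global STL trajectory optimization at a fixed ratio $R/\varepsilon$ needs no cost exponential in the horizon or in the dimension. The degree of the polynomial is of order $R^2/\varepsilon^2$, and Theorem~\ref{thm:exponent} shows that this order is needed. A fixed margin, which makes a sound smoothing possible, thus also suffices for completeness.

The scheme has limits. The constant in the exponent is far too large for computation, we report no experiments, and we have not analyzed finite precision. The radius can itself grow with the dimension, for instance when many agents move at once. The effort is compared with that of references at level $c+\varepsilon$ and not with the optimum at level $c$. The guarantees concern the samples only. Nonlinear systems are covered only through their incremental gain, which for a unicycle without feedback grows with the horizon. It remains open whether the scheme can be made deterministic, and whether flows of small rank are already useful as initializations for gradient-based solvers.

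\end{document}
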